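\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Exact Representation of Sparse Networks\\ with the Fewest Heterophilous Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attract--repel models describe an undirected graph by a logit matrix $BB^\top-CC^\top$, where the columns of $B$ are homophilous communities and the columns of $C$ are heterophilous ones. Chanpuriya et al.\ proved that such a model represents every graph of bounded arboricity exactly, with a number of communities that does not grow with the graph. The heterophilous part is the reason for using the model, but their result leaves open how large this part must be, and whether additional homophily can replace it.

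We answer this question exactly in terms of \emph{degeneracy}. Every $d$-degenerate graph has an exact nonnegative factorization with $d+1$ heterophilous communities and $O(d\log d)$ homophilous ones. For some $d$-degenerate graphs, $d$ heterophilous communities are not enough, even with arbitrary real factors and arbitrarily many homophilous communities. If the diagonal of the adjacency matrix is ignored, there is again a sharp threshold, now at $\lfloor d/2\rfloor+1$. With that many heterophilous communities, $O(d\log d)$ homophilous ones suffice. With any smaller positive number, the worst $n$-node graphs need $\Theta_d(\log n)$. Both lower bounds come from applying the Borsuk--Ulam theorem to the induced complete bipartite subgraphs of the network.
\end{abstract}

\section{Introduction}\label{sec:intro}

A factorization model assigns a vector to each node of a network and predicts links from products of these vectors. When the vectors are nonnegative, each coordinate can be read as a community. A community is \emph{homophilous} if two nodes become more likely to link by sharing it, and \emph{heterophilous} if they become less likely to link. Many classical models have only the first kind. This paper determines how many of the second kind sparse networks require.

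\paragraph{Exact low-dimensional embeddings}
\citet{seshadhri} showed that low-dimensional dot product models miss basic features of sparse networks. \citet{cmst} then showed that, with a logistic link and two vectors per node, all graphs of bounded degree are represented exactly in bounded dimension. \citet{source} extended this to bounded arboricity and to the symmetric nonnegative model $\sigma(BB^\top-CC^\top)$. For arboricity $\alpha$, their guarantee is $O(\alpha^2)$ communities of each kind.

\paragraph{The role of heterophily}
\citet{source} attribute the power of their model to two features: the link function and the heterophilous term $-CC^\top$. An upper bound cannot tell us how much of the second feature is needed. Neither can a lower bound on rank, which counts the two kinds of community together. For all that such bounds show, two or three heterophilous communities might serve for every sparse network, with homophily doing the remaining work. Excluding this requires a lower bound on the number of \emph{negative eigenvalues} of a matrix, given only the signs of its entries and no limit on its rank.

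\paragraph{Heterophily: Motivating examples}
The usual picture of heterophily is a partition into groups whose members avoid one another, that is, a proper coloring. We will see that one heterophilous community per color is always enough. But the usual obstruction to coloring is no obstruction here. The complete graph on $\{1,\dots,n\}$ is represented by the logits $(i-j)^2-\tfrac12$, and this matrix has at most two negative eigenvalues for every $n$. The $5$-cycle also needs only two: let the $i$-th row of $C$ be the unit vector at angle $4\pi i/5$, and omit $B$. Yet the $5$-cycle together with one isolated node needs three, whatever $B$ is (Appendix~\ref{app:kneser}). The reason is topological, and our lower bounds build the same kind of obstruction in every dimension without making the graph any denser than necessary.

\paragraph{Summary of main contributions}
\begin{itemize}
\item We prove that the number of heterophilous communities needed to represent all $d$-degenerate graphs is exactly $d+1$ (Theorem~\ref{thm:exact}). The lower bound allows real factors and unlimited homophily. Thus no positive semidefinite kernel, corrected by a symmetric matrix of rank $d$, represents all of these graphs.
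\item We attain this minimum with nonnegative factors and $O(d\log d)$ communities in total. For arboricity $\alpha$ this replaces the quadratic guarantee of \citet{source} by $O(\alpha\log\alpha)$ communities, of which at most $2\alpha$ are heterophilous.
\item We also solve the problem when a node's score with itself is ignored, as in \citet{peysakhovich}. A dimension independent of $n$ is then possible if and only if there are more than $d/2$ heterophilous communities. Below this threshold the optimal dimension is $\Theta_d(\log n)$ (Theorem~\ref{thm:offdiag}).
\end{itemize}

\section{Community-Based Factorizations and the Heterophily Number}\label{sec:model}

Let $G$ be a simple undirected graph on $n$ nodes. Its adjacency matrix $A\in\{0,1\}^{n\times n}$ has zero diagonal. A \emph{factorization} is a pair $B\in\R^{n\times k_B}$, $C\in\R^{n\times k_C}$, and its \emph{logit matrix} is
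\begin{equation}\label{eq:model}
L=BB^\top-CC^\top .
\end{equation}
In the model of \citet{source}, $B$ and $C$ are entrywise nonnegative, and nodes $i,j$ link with probability $\sigma(L_{ij})$, where $\sigma$ is the logistic function. Scaling up the factors drives this probability to $1$ where $L_{ij}>0$ and to $0$ where $L_{ij}<0$.

\begin{definition}[Exact Factorization]
A factorization is \emph{exact} for $G$ if $L_{ij}>0$ whenever $A_{ij}=1$ and $L_{ij}<0$ whenever $A_{ij}=0$. It is \emph{exact off the diagonal} if these conditions hold for all $i\neq j$.
\end{definition}

The first notion is that of \citet{source}. It includes $L_{ii}<0$, so the model predicts no self-loops. Our constructions will be nonnegative, and our lower bounds will hold for all real factors.

\paragraph{Alternate expression}
The \emph{heterophily number} $h(G)$ is the least $k_C$ in an exact real factorization of $G$, with no restriction on $k_B$. The matrix in Equation~\ref{eq:model} has at most $k_C$ negative eigenvalues. Conversely, every symmetric matrix with $k_C$ negative eigenvalues has this form. So $h(G)$ is the least number of negative eigenvalues of a symmetric matrix that is positive on the edges of $G$ and negative everywhere else.

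\paragraph{Sparsity}
A graph is \emph{$d$-degenerate} if its nodes can be ordered so that each has at most $d$ earlier neighbors. The least such $d$ is its degeneracy, which is the statistic \citet{source} report for their datasets. A $d$-degenerate graph has arboricity at most $d$, and a graph of arboricity $\alpha\ge1$ is $(2\alpha-1)$-degenerate. We write $\chi(G)$ for the chromatic number, $\one$ for an all-ones vector, and $t_+=\max\{t,0\}$.

\section{Related Work}\label{sec:related}

\paragraph{Modeling heterophily}
Indefinite forms appear in the eigenmodel of \citet{hoff} and the attract--repel embeddings of \citet{peysakhovich}. The latter authors ignore the diagonal. They observe that a purely attractive embedding then always exists, but can need linear dimension when it must reproduce the entries of $A$. They also simulate hyperbolic embeddings with one repulsive coordinate. A single constant column $C$ gives the dot product graphs of \citet{rrs} and \citet{fiduccia}, and we use a theorem of \citet{kang} about them. In this one-column setting, limits on low-dimensional representation are familiar from packing arguments and from separators for systems of balls \citep{mttv}. Theorem~\ref{thm:offdiag} finds the exact number of columns at which such limits disappear.

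\paragraph{Exact embeddings, sign rank and inertia}
The least rank of a matrix with prescribed signs is its sign rank. Encoding neighborhoods by polynomials goes back to \citet{afr}. It underlies the constructions of \citet{cmst} and \citet{source}, and we use it in Lemma~\ref{lem:glue}. Counting \citep{afr} and spectral methods \citep{forster} give lower bounds on the total rank. The possible inertias of symmetric sign patterns have been studied for special patterns, for example by \citet{gaoshao}. Inertial bounds on the chromatic number \citep{elphick} concern matrices that vanish on non-edges, which is a different constraint from ours.

\paragraph{Topological lower bounds}
The use of the Borsuk--Ulam theorem on a space of complete bipartite subgraphs originates in the work of \citet{lovasz} on chromatic numbers; see \citet{matousek}. \citet{haviv} applied such methods to orthogonal representations. \citet{hhm} and \citet{fhv} applied them to sign rank, the latter through a complex generated by the rows of the matrix. These results bound the whole dimension. We restrict to \emph{induced} complete bipartite subgraphs, which isolates the negative eigenvalues. Our extremal graphs are a variant of the triangle-free graphs of \citet{zykov}, and the contraction in Lemma~\ref{lem:sphere} is an explicit form of the argument behind the theorem of \citet{dowker}.

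\section{Theoretical Results}\label{sec:theory}

Our starting point is the following guarantee.

\begin{theorem}[Exact Factorization for Bounded Arboricity, \citealp{source}]\label{thm:source}
Every graph of arboricity $\alpha$ has an exact nonnegative factorization with $k_B+k_C=O(\alpha^2)$.
\end{theorem}

We determine the heterophilous part for both notions of exactness.

\begin{theorem}[Heterophily Needed for Exact Factorization]\label{thm:exact}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Every $d$-degenerate graph has an exact nonnegative factorization with
\[
k_C=d+1,\qquad k_B\le 4(d+1)\lceil\log_2(d+1)\rceil+1 .
\]
\item[(b)] There is a triangle-free $d$-degenerate graph on $2^{O(d^3)}$ nodes for which every exact real factorization has $k_C\ge d+1$, whatever the value of $k_B$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharp Threshold Off the Diagonal]\label{thm:offdiag}
Let $d\ge1$, $m=\lfloor d/2\rfloor$ and $n\ge2$, and consider factorizations that are exact off the diagonal.
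\begin{enumerate}
\item[(a)] Every $d$-degenerate graph has a nonnegative one with
\[
k_C=m+1,\qquad k_B\le 8(m+1)\lceil\log_2(m+1)\rceil+4m+5 .
\]
\item[(b)] Every $d$-degenerate graph on $n$ nodes has a nonnegative one with $k_C=1$ and $k_B=O(d^2\log n)$.
\item[(c)] There is a $d$-degenerate graph on $n$ nodes for which every real one with $k_C\le m$ has
\[
k_B\ \ge\ \frac{\log_3 n}{(d+1)^m}-m-1 .
\]
\end{enumerate}
\end{theorem}

Zero columns can always be appended to $C$. So for fixed $d$, the worst-case value of $k_B$ off the diagonal is $\Theta(\log n)$ when $1\le k_C\le d/2$, and it is bounded when $k_C>d/2$. We give the constructions first and the lower bounds after.

\paragraph{Factorizations with few heterophilous communities}
The constructions rest on the fact that the links across a cut can be supplied by homophily alone.

\begin{lemma}[Gluing]\label{lem:glue}
Let $G$ be $d$-degenerate, and let $V_1,V_2$ partition its nodes. Suppose that $(B_1,C_1)$ and $(B_2,C_2)$ are exact for the subgraphs induced on $V_1$ and $V_2$. Then there are a real matrix $Z$ with $4d+2$ columns and an $\varepsilon>0$ such that
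\[
B=\left(\begin{array}{c|c}\begin{matrix}B_1&0\\0&B_2\end{matrix}&\varepsilon Z\end{array}\right),
\qquad
C=\begin{pmatrix}C_1&0\\0&C_2\end{pmatrix}
\]
is exact for $G$. The same holds with ``exact off the diagonal'' throughout.
\end{lemma}

\begin{proof}
Number the nodes $1,\dots,n$ so that the set $N^-(j)$ of earlier neighbors of each node $j$ has size at most $d$. Let
\[
p_j(t)=\tfrac12-\prod_{i\in N^-(j)}(t-i)^2 ,
\]
where an empty product is $1$. For $i<j$, we have $p_j(i)=\frac12$ if $i$ and $j$ are adjacent, and $p_j(i)\le-\frac12$ otherwise. Let $a_j\in\R^{2d+1}$ be the coefficient vector of $p_j$ and let $\mu_i=(1,i,\dots,i^{2d})$, so that $a_j\cdot\mu_i=p_j(i)$. For a parameter $R>0$, let the $j$-th row of $Z$ be
\[
z_j=\begin{cases}(R^{-j}\mu_j,\ R^{j}a_j)&\text{if } j\in V_1,\\ (R^{j}a_j,\ R^{-j}\mu_j)&\text{if } j\in V_2.\end{cases}
\]
If $i<j$ lie in different parts, then $z_i\cdot z_j=R^{j-i}p_j(i)+R^{i-j}p_i(j)$. Fix $R$ so large that this has the sign of $p_j(i)$ for all such pairs. Their logits are $\varepsilon^2z_i\cdot z_j$, so they have the correct signs for every $\varepsilon>0$. Within a part, the old logits change by $O(\varepsilon^2)$. The required inequalities there are strict, so they persist for small $\varepsilon$.
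\end{proof}

The conversion to nonnegative factors in \citet{source} creates a heterophilous community for each positive eigenvalue. We need a conversion that leaves $k_C$ unchanged.

\begin{lemma}[Nonnegativity]\label{lem:nonneg}
Let $B\in\R^{n\times p}$, and let $C\in\R^{n\times q}$ be nonnegative with no zero row. There are nonnegative $B'\in\R^{n\times(p+1)}$ and $C'\in\R^{n\times q}$ with $B'B'^\top-C'C'^\top=BB^\top-CC^\top$.
\end{lemma}

\begin{proof}
Let $u=\one/\sqrt q\in\R^q$ and $v=\one/\sqrt{p+1}\in\R^{p+1}$. All entries of $s=Cu$ are positive. Let $Q\in\R^{p\times(p+1)}$ have orthonormal rows that are orthogonal to $v$. For $t>0$, put $a=\sqrt{1+t^2}-1$ and
\[
B'=BQ+t\,sv^\top,\qquad C'=C+a\,su^\top .
\]
Then $B'B'^\top=BB^\top+t^2ss^\top$ and $C'C'^\top=CC^\top+(2a+a^2)ss^\top=CC^\top+t^2ss^\top$. The matrix $C'$ is nonnegative, and so is $B'$ once $t$ is large enough.
\end{proof}

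Gluing the classes of a proper coloring one at a time would cost $O(d^2)$ homophilous communities. Algorithm~\ref{alg:build} does better by using the standard greedy split of a degenerate graph, which halves the degeneracy at each level. Its parameter $r$ is $1$ for exact factorization and $2$ for exactness off the diagonal.

For $r=2$ the recursion stops at forests. \citet{kang} proved that every planar graph has vectors $u_i\in\R^4$ such that distinct nodes $i,j$ are adjacent if and only if $u_i\cdot u_j\ge1$. Take these as the rows of $B$, and let $C=\sqrt t\,\one$, where $t\in(0,1)$ exceeds $u_i\cdot u_j$ for all distinct nonadjacent $i,j$. This \emph{forest factorization} is exact off the diagonal.

\begin{algorithm}[ht]
\caption{$\textsc{Build}(G,q,r)$}\label{alg:build}
\textbf{input} $r\in\{1,2\}$, $q\ge1$, and an ordered graph $G$ in which each node has fewer than $rq$ earlier neighbors\\
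\textbf{output} a real matrix $B$ and a nonnegative matrix $C$ with $q$ columns and no zero row
\begin{algorithmic}[1]
\State \textbf{if} $q=1$ and $r=1$ \textbf{then return} $B$ with no columns and $C=\one$
\State \textbf{if} $q=1$ and $r=2$ \textbf{then return} the forest factorization of $G$
\State $q_1\gets\lfloor q/2\rfloor$, \ $q_2\gets\lceil q/2\rceil$, \ $V_1\gets\emptyset$, \ $V_2\gets\emptyset$
\For{each node $j$, in order}
\State Add $j$ to a part $V_a$ that contains fewer than $rq_a$ of its earlier neighbors
\EndFor
\State $(B_a,C_a)\gets\textsc{Build}(G[V_a],q_a,r)$ for $a=1,2$
\State \textbf{return} the factorization given by Lemma~\ref{lem:glue}
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorems~\ref{thm:exact}(a) and~\ref{thm:offdiag}(a)]
We show by induction on $q$ that the output of Algorithm~\ref{alg:build} is exact if $r=1$, is exact off the diagonal if $r=2$, and satisfies
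\[
k_B\le 4rq\lceil\log_2q\rceil+4(r-1)q .
\]
If $q=1$, then $G$ is edgeless (for $r=1$) or a forest (for $r=2$), and the claim holds. Let $q\ge2$. Line~5 can always be carried out, since $rq_1+rq_2=rq$. It ensures that both recursive calls have valid inputs. (An empty part contributes matrices with no rows.) The graph $G$ is $(rq-1)$-degenerate, so Lemma~\ref{lem:glue} adds fewer than $4rq$ columns to $B$. Since $\lceil\log_2q_a\rceil\le\lceil\log_2q\rceil-1$ for $a=1,2$, the claim follows.

Now take $(q,r)=(d+1,1)$ or $(q,r)=(m+1,2)$. In both cases $d<rq$. Apply Lemma~\ref{lem:nonneg} to the output.
\end{proof}

In Theorem~\ref{thm:exact}(a), the final $C$ is the indicator matrix of a proper coloring with one constant added to every entry. So the heterophilous communities are just color classes.

\begin{proof}[Proof of Theorem~\ref{thm:offdiag}(b)]
With $N^-(j)$ as above and $e_1,\dots,e_n$ the standard basis, let
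\[
z_j=2\sqrt d\,e_j+\frac1{2\sqrt d}\sum_{i\in N^-(j)}e_i .
\]
Then $\|z_j\|^2\le5d$, and $A_{ij}\le z_i\cdot z_j\le A_{ij}+\frac14$ for $i\ne j$. By the lemma of \citet{jl}, there is a linear map into dimension $O(\delta^{-2}\log n)$ that changes each $z_i\cdot z_j$ by at most $\delta\|z_i\|\|z_j\|$. Take $\delta=1/(40d)$, and let the images be the rows of $B$. Off the diagonal, $BB^\top$ is at least $\frac78$ on edges and at most $\frac38$ on non-edges. Take $C=\one/\sqrt2$ and apply Lemma~\ref{lem:nonneg}.
\end{proof}

\paragraph{A topological obstruction}
We look for directions in which every exact logit matrix is negative. For a graph $G$ with node set $V$, let
\[
X(G)=\bigl\{\,y\in\R^V\setminus\{0\}\ :\ y_iy_j\le0\text{ if }A_{ij}=1,\quad y_iy_j\ge0\text{ if }A_{ij}=0\,\bigr\}.
\]
In words, two nodes in the support of $y$ are adjacent exactly when their signs differ. The support therefore induces a complete bipartite graph, possibly with one side empty.

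A map $f$ on the unit sphere $\Sph^k\subset\R^{k+1}$ is \emph{odd} if $f(-x)=-f(x)$. The Borsuk--Ulam theorem states that every odd continuous map $\Sph^k\to\R^q$ with $q\le k$ has a zero \citep{matousek}.

\begin{lemma}[Spheres Force Heterophily]\label{lem:bu}
If there is an odd continuous map $f:\Sph^k\to X(G)$, then $h(G)\ge k+1$.
\end{lemma}

\begin{proof}
Let $(B,C)$ be exact and let $y\in X(G)$. Every term of $y^\top Ly=\sum_{i,j}y_iy_jL_{ij}$ is at most zero, and some diagonal term is negative. Hence $\|C^\top y\|^2>\|B^\top y\|^2\ge0$. So $x\mapsto C^\top f(x)$ is an odd continuous map $\Sph^k\to\R^{k_C}$ with no zero, and $k_C\ge k+1$.
\end{proof}

Spheres are built one dimension at a time by the following standard step.

\begin{lemma}[Raising the Dimension]\label{lem:susp}
Let $Y\subseteq Y'$ be subsets of a Euclidean space, each closed under negation. Suppose that $F:Y\times[0,2]\to Y'$ is continuous, that $F(y,0)=y$, and that $F(y,2)$ does not depend on $y$. If there is an odd continuous map $f:\Sph^k\to Y$, then there is an odd continuous map $g:\Sph^{k+1}\to Y'$.
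\end{lemma}

\begin{proof}
Write points of $\Sph^{k+1}$ as $(x\cos\varphi,\sin\varphi)$ with $x\in\Sph^k$ and $|\varphi|\le\pi/2$. Set
\begin{equation}\label{eq:susp}
g(x\cos\varphi,\sin\varphi)=\begin{cases}F\bigl(f(x),\,4\varphi/\pi\bigr)&\text{if }\varphi\ge0,\\ -F\bigl(-f(x),\,-4\varphi/\pi\bigr)&\text{if }\varphi\le0.\end{cases}
\end{equation}
The two formulas agree at $\varphi=0$ and are independent of $x$ at the poles, so $g$ is well defined and continuous. The antipode of the point with coordinates $(x,\varphi)$ has coordinates $(-x,-\varphi)$. Since $f$ is odd, so is $g$.
\end{proof}

\paragraph{Sparse graphs that carry a sphere}
We must gain a dimension for each unit of degeneracy. Let $G_0$ be a single node. In step $k+1$, form $G_{k+1}$ from $G_k$ as follows. For every independent set $S$ of $G_k$ with $|S|\le k+1$, including the empty set, add a new node $w_S$ whose neighbors are exactly the nodes of $S$. The new nodes are pairwise nonadjacent and have independent neighborhoods, so every $G_k$ is triangle-free. The order of creation shows that $G_k$ is $k$-degenerate.

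The induction keeps track of the size of the support, because this determines how many neighbors the next nodes need. Let
\[
Y_k=\{\,y\in X(G_k)\ :\ \|y\|_\infty\le1,\ \ |\supp y|\le k+1\,\}.
\]

\begin{lemma}[A Sphere with Small Supports]\label{lem:sphere}
For every $k\ge0$ there is an odd continuous map $f_k:\Sph^k\to Y_k$.
\end{lemma}

\begin{proof}
Let $f_0(\pm1)=\pm1$. Since $G_k$ is an induced subgraph of $G_{k+1}$, padding with zeros gives $Y_k\subseteq Y_{k+1}$. It suffices to construct a map $F:Y_k\times[0,2]\to Y_{k+1}$ as in Lemma~\ref{lem:susp}.

For $y\in Y_k$ and $\tau\ge0$, let $S(y,\tau)=\{i:y_i<-\tau\}$. The nodes of this set have the same sign, so it is independent. It has at most $k+1$ elements, so the node $w_{S(y,\tau)}$ exists in $G_{k+1}$. The set shrinks as $\tau$ grows, and it is empty for $\tau\ge1$. For $\theta\in[0,2]$, let $I_\theta=[(\theta-1)_+,\theta]$ and define
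\begin{align*}
F(y,\theta)_i&=\sign(y_i)\,(|y_i|-\theta)_+&&\text{for each node $i$ of $G_k$},\\
F(y,\theta)_{w_S}&=\text{length of }\{\tau\in I_\theta:S(y,\tau)=S\}&&\text{for each new node $w_S$}.
\end{align*}
Then $F(y,0)=y$, and $F(y,2)$ is the indicator vector of the new node $w_\emptyset$.

\emph{Continuity.} This is clear for the old coordinates. The sets $S(y,\tau)$ and $S(y',\tau)$ can differ only when $\tau$ lies between $-y_i$ and $-y_i'$ for some $i$. So each new coordinate changes by at most $\|y-y'\|_1+2|\theta-\theta'|$ between $(y,\theta)$ and $(y',\theta')$.

\emph{Norm.} All entries lie in $[-1,1]$, since $I_\theta$ has length at most $1$. The vector is nonzero: it equals $y$ at $\theta=0$, and for $\theta>0$ the new coordinates sum to the length of $I_\theta$.

\emph{Signs.} Consider two nodes in the support of $F(y,\theta)$. If both are old, they have the same signs as in $y$, so the condition is inherited. If both are new, they are positive and nonadjacent. Suppose that one is an old node $i$ and the other is $w_S$. Then $S=S(y,\tau)$ for some $\tau\in[0,\theta]$. If the entry at $i$ is negative, then $y_i<-\theta\le-\tau$, so $i\in S$ and the two nodes are adjacent. If it is positive, then $y_i>0$, so $i\notin S$ and they are nonadjacent. Thus $F(y,\theta)\in X(G_{k+1})$.

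\emph{Support.} Let $t$ be the number of nodes with $0<|y_i|\le\theta$. At most $k+1-t$ old coordinates of $F(y,\theta)$ are nonzero. As $\tau$ runs from $0$ to $\theta$, the set $S(y,\tau)$ can lose only nodes among those $t$. It therefore takes at most $t+1$ values, and at most $t+1$ new coordinates are nonzero. The total is at most $k+2$, so $F(y,\theta)\in Y_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Lemmas~\ref{lem:bu} and~\ref{lem:sphere} give
\begin{equation}\label{eq:hG}
h(G_k)\ge k+1\qquad\text{for all }k\ge0 .
\end{equation}
It remains to reduce the number of nodes of $G_d$. Let $N_k$ be the number of distinct supports of the vectors $f_k(x)$. Suppose that $f_k(x)$ has support $T$. By Equation~\ref{eq:susp}, the support of $f_{k+1}(x\cos\varphi,\sin\varphi)$ consists of between $1$ and $k+2$ elements of $T\cup\{w_S:S\subseteq T\}$, a set of size at most $2^{k+2}$. Hence $N_{k+1}\le2^{(k+2)^2}N_k$, and $N_0=1$. So the supports of $f_d$ cover $2^{O(d^3)}$ nodes. The subgraph $G'$ induced on these nodes is triangle-free and $d$-degenerate, and $f_d$ maps into $X(G')$. By Lemma~\ref{lem:bu}, $h(G')\ge d+1$.
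\end{proof}

\paragraph{Ignoring the diagonal}
Lemma~\ref{lem:bu} needs $L_{ii}<0$. When the diagonal is free but the rank is small, we can recover this property by merging nodes in pairs. Merging doubles the number of neighbors required, which accounts for the factor of two between the thresholds.

\begin{lemma}[Negative Pairs]\label{lem:pair}
Let $M$ be a symmetric $\ell\times\ell$ matrix of rank at most $\rho$ whose off-diagonal entries are negative. If $\ell>3^\rho$, then $z^\top Mz<0$ for some nonnegative vector $z$ with at most two nonzero entries.
\end{lemma}

\begin{proof}
Suppose not. Since the off-diagonal entries are negative, every real $z$ with at most two nonzero entries satisfies $z^\top Mz\ge|z|^\top M|z|\ge0$. So all $2\times2$ principal submatrices are positive semidefinite, and $0<M_{ij}^2\le M_{ii}M_{jj}$ for $i\ne j$. As $\ell\ge2$, the diagonal is positive.

The matrix with entries $M_{ij}/\sqrt{M_{ii}M_{jj}}$ has rank at most $\rho$, ones on the diagonal, and all other entries in $[-1,0)$. Equip its row space with the $\ell_\infty$ norm. The rows have norm $1$, and any two are at distance greater than $1$. The balls of radius $\frac12$ around them are disjoint and lie in the ball of radius $\frac32$ around the origin. Comparing volumes gives $\ell\le3^\rho$, a contradiction.
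\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offdiag}(c)]
Let $K=(d+1)^m$. The bound is trivial if $n^{1/K}<3$. Otherwise let $\ell=\lfloor n^{1/K}\rfloor-1$, so that $\ell\ge n^{1/K}/3$.

\emph{The graph.} Let $U_0$ consist of one \emph{group} of $\ell$ isolated nodes. In step $k+1$, form $U_{k+1}$ from $U_k$ as follows. For every set $T$ of at most $2(k+1)$ nodes of $U_k$, add a group of $\ell$ new nodes, each adjacent exactly to the nodes of $T$. The graph $U_m$ is $2m$-degenerate, and hence $d$-degenerate. If $U_k$ has $n_k$ nodes, then $n_k\ge\ell$ and
\[
n_{k+1}+1\ \le\ (n_k+1)+\ell\,(n_k+1)^{2k+2}\ \le\ (n_k+1)^{2k+3}.
\]
For $k<m$ we have $2k+3\le d+1$. So $n_m+1\le(\ell+1)^K\le n$. Our graph is $U_m$, padded with isolated nodes to have $n$ nodes in all.

\emph{The reduction.} Let $(B,C)$ be exact off the diagonal for this graph, with logit matrix $L$, and suppose that $3^{k_B+k_C}<\ell$. We construct an exact factorization of $G_m$ with the same $k_C$. Each group is an independent set. So by Lemma~\ref{lem:pair}, each group carries a nonnegative vector $z$, supported on one or two of its nodes, with $z^\top Lz<0$. Fix one such vector for each group.

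We assign a group to each node $v$ of $G_m$, in order of creation, and write $z_v$ for its vector and $T_v$ for the support of $z_v$. The node of $G_0$ receives the group $U_0$. A node $w_S$ created in step $k+1$ receives the group created in step $k+1$ for the set
\[
T=\bigcup_{u\in S}T_u .
\]
This group exists because $T$ lies in $U_k$ and $|T|\le2|S|\le2(k+1)$. By induction, the earlier sets $T_u$ are nonempty and pairwise disjoint. Distinct sets $S$ therefore receive distinct groups, and the sets $T_v$ remain pairwise disjoint.

Let $u\ne v$ be nodes of $G_m$, where $u$ is created no later than $v=w_S$. If $u\in S$, then every node of $T_u$ is adjacent to every node of $T_v$. If $u\notin S$, there is no edge between $T_u$ and $T_v$: either the two sets were created in the same step, or $T_u$ is older and is disjoint from $\bigcup_{u'\in S}T_{u'}$. Since $z_u$ and $z_v$ are nonnegative with disjoint supports, $z_u^\top Lz_v$ is positive if $u$ and $v$ are adjacent in $G_m$, and negative otherwise. Also $z_v^\top Lz_v<0$ for every $v$.

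Let $Z$ be the matrix with columns $z_v$. We have shown that $(Z^\top B,Z^\top C)$, whose logit matrix is $Z^\top LZ$, is exact for $G_m$. By Equation~\ref{eq:hG}, $k_C\ge m+1$.

Consequently, if $k_C\le m$, then $3^{k_B+k_C}\ge\ell\ge n^{1/K}/3$. This gives $k_B\ge(\log_3n)/K-m-1$.
\end{proof}

\paragraph{Consequences for arboricity}
We end by returning to the parameter of Theorem~\ref{thm:source}.

\begin{corollary}[Heterophily of Bounded-Arboricity Graphs]\label{cor:arb}
Every graph $G$ satisfies $h(G)\le\chi(G)$. Every graph of arboricity $\alpha\ge1$ has an exact nonnegative factorization with $k_C=2\alpha$ and $k_B\le8\alpha\lceil\log_2(2\alpha)\rceil+1$. The largest value of $h$ over graphs of arboricity at most $\alpha$ lies between $\alpha+1$ and $2\alpha$. Over those that are also triangle-free, it is $(1+o(1))\alpha$.
\end{corollary}

\begin{proof}
For the first statement, represent each color class with $C=\one$ and apply Lemma~\ref{lem:glue} repeatedly. The next two statements follow from Theorem~\ref{thm:exact}, with $d=2\alpha-1$ in part (a) and $d=\alpha$ in part (b). The graph in part (b) is triangle-free, which gives the lower bound in the last statement.

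For the upper bound, \citet{ks} proved that a triangle-free $k$-critical graph on $N$ nodes has at least $(k-o(k))N$ edges. (A graph is $k$-critical if it has chromatic number $k$ and every proper subgraph has a smaller one.) Every $N$-node subgraph of a graph of arboricity at most $\alpha$ has fewer than $\alpha N$ edges. So a triangle-free such graph has $h\le\chi\le(1+o(1))\alpha$.
\end{proof}

For a concrete comparison, the \textsc{Blog} network studied by \citet{source} has 10,312 nodes and degeneracy $114$. Their guarantee on the number of communities exceeds its number of nodes. Theorem~\ref{thm:exact} gives $115$ heterophilous and at most 3,221 homophilous communities. Like Theorem~\ref{thm:source}, our constructions concern capacity only. They use entries of widely varying magnitude, and we make no claim that gradient descent finds them.

\section{Conclusion}\label{sec:conclusion}

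We have determined how much heterophily is needed to represent sparse networks exactly. For degeneracy $d$ the answer is $d+1$ communities, and no amount of homophily can replace even one of them. When the diagonal is ignored, $\lfloor d/2\rfloor+1$ are necessary and sufficient for a dimension that is independent of the size of the network. In both cases an elementary choice is optimal in the worst case: the heterophilous communities can be the color classes in the first, and a partition into induced forests in the second.

Our lower bounds are worst-case results, and the extremal graphs are large compared with $d$. Three quantitative questions remain open. Can $k_C=d+1$ be achieved together with $k_B=O(d)$? How does the coefficient of $\log n$ in Theorem~\ref{thm:offdiag} depend on $d$ and $k_C$? And do $(1+o(1))\alpha$ heterophilous communities suffice for all graphs of arboricity $\alpha$, including those with triangles?

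\begin{thebibliography}{99}
\small

\bibitem[Alon et~al.(1985)]{afr}
N.~Alon, P.~Frankl, and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.

\bibitem[B\'ar\'any(1978)]{barany}
I.~B\'ar\'any. A short proof of Kneser's conjecture. \emph{J. Combin. Theory Ser. A}, 25, 1978.

\bibitem[Chanpuriya et~al.(2020)]{cmst}
S.~Chanpuriya, C.~Musco, K.~Sotiropoulos, and C.~Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In \emph{NeurIPS}, 2020.

\bibitem[Chanpuriya et~al.(2021)]{source}
S.~Chanpuriya, R.~A. Rossi, A.~Rao, T.~Mai, N.~Lipka, Z.~Song, and C.~Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030, 2021.

\bibitem[Dowker(1952)]{dowker}
C.~H. Dowker. Homology groups of relations. \emph{Ann. of Math.}, 56, 1952.

\bibitem[Elphick and Wocjan(2016)]{elphick}
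C.~Elphick and P.~Wocjan. An inertial lower bound for the chromatic number of a graph. arXiv:1605.01978, 2016.

\bibitem[Fiduccia et~al.(1998)]{fiduccia}
C.~M. Fiduccia, E.~R. Scheinerman, A.~Trenk, and J.~S. Zito. Dot product representations of graphs. \emph{Discrete Math.}, 181, 1998.

\bibitem[Forster(2002)]{forster}
J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.

\bibitem[Frick et~al.(2026)]{fhv}
F.~Frick, K.~Hosseini, and A.~Vasileuski. A $\mathbb{Z}_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

\bibitem[Gao and Shao(2003)]{gaoshao}
Y.~Gao and Y.~Shao. The inertia set of nonnegative symmetric sign pattern with zero diagonal. \emph{Czechoslovak Math. J.}, 53:925--934, 2003.

\bibitem[Hatami et~al.(2023)]{hhm}
H.~Hatami, K.~Hosseini, and X.~Meng. A Borsuk--Ulam lower bound for sign-rank and its applications. In \emph{STOC}, 2023.

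\bibitem[Haviv(2019)]{haviv}
I.~Haviv. Topological bounds on the dimension of orthogonal representations of graphs. \emph{European J. Combin.}, 81, 2019.

\bibitem[Hoff(2007)]{hoff}
P.~Hoff. Modeling homophily and stochastic equivalence in symmetric relational data. In \emph{NeurIPS}, 2007.

\bibitem[Johnson and Lindenstrauss(1984)]{jl}
W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

\bibitem[Kang et~al.(2011)]{kang}
R.~J. Kang, L.~Lov\'asz, T.~M\"uller, and E.~R. Scheinerman. Dot product representations of planar graphs. \emph{Electron. J. Combin.}, 18(1):P216, 2011.

\bibitem[Kostochka and Stiebitz(2000)]{ks}
A.~V. Kostochka and M.~Stiebitz. On the number of edges in colour-critical graphs and hypergraphs. \emph{Combinatorica}, 20, 2000.

\bibitem[Lov\'asz(1978)]{lovasz}
L.~Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{J. Combin. Theory Ser. A}, 25, 1978.

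\bibitem[Matou\v{s}ek(2003)]{matousek}
J.~Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem[Miller et~al.(1997)]{mttv}
G.~L. Miller, S.-H. Teng, W.~Thurston, and S.~A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{J. ACM}, 44, 1997.

\bibitem[Peysakhovich et~al.(2021)]{peysakhovich}
A.~Peysakhovich, A.~Klimovskaia Susmelj, and L.~Bottou. Pseudo-Euclidean attract-repel embeddings for undirected graphs. arXiv:2106.09671, 2021.

\bibitem[Reiterman et~al.(1989)]{rrs}
J.~Reiterman, V.~R\"odl, and E.~\v{S}i\v{n}ajov\'a. Embeddings of graphs in Euclidean spaces. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem[Seshadhri et~al.(2020)]{seshadhri}
C.~Seshadhri, A.~Sharma, A.~Stolman, and A.~Goel. The impossibility of low-rank representations for triangle-rich complex networks. \emph{Proc. Natl. Acad. Sci. USA}, 117, 2020.

\bibitem[Zykov(1949)]{zykov}
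A.~A. Zykov. On some properties of linear complexes. \emph{Mat. Sbornik}, 24, 1949.

\end{thebibliography}

\appendix
\section{Appendix: Odd Cycles and Kneser Graphs}\label{app:kneser}

Lemma~\ref{lem:bu} also determines the heterophily number of some classical graphs. Let $X^\circ(G)$ be the set of vectors that have both a positive and a negative entry, and in which every positive node is adjacent to every negative node. This is a standard form of the box complex, and an odd continuous map $\Sph^k\to X^\circ(G)$ is the classical certificate that $\chi(G)\ge k+2$ \citep{lovasz,matousek}. For triangle-free graphs, the same certificate bounds the heterophily number. Write $G^+$ for $G$ with one isolated node added.

\begin{theorem}[Heterophily of Triangle-Free Graphs]\label{thm:box}
If $G$ is triangle-free and there is an odd continuous map $\Sph^k\to X^\circ(G)$, then $k+2\le h(G^+)\le\chi(G)$.
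\end{theorem}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:arb}. For $y\in X^\circ(G)$, the positive nodes have a common neighbor, so they form an independent set. So do the negative nodes. Hence $X^\circ(G)\subseteq X(G^+)$. Write $y=y_+-y_-$ for the decomposition into positive and negative parts, and let $e$ be the indicator vector of the added node. The map
\[
F(y,\theta)=\begin{cases}y_+-(1-\theta)\,y_-&\text{if }0\le\theta\le1,\\ (2-\theta)\,y_++(\theta-1)\,e&\text{if }1\le\theta\le2\end{cases}
\]
is continuous, takes values in $X(G^+)$, and satisfies $F(y,0)=y$ and $F(y,2)=e$. Lemmas~\ref{lem:susp} and~\ref{lem:bu} give $h(G^+)\ge k+2$.
\end{proof}

For the $5$-cycle with nodes $1,\dots,5$, the polygonal path through
\[
e_1-e_2,\quad e_3-e_2,\quad e_3-e_4,\quad e_5-e_4,\quad e_5-e_1,\quad e_2-e_1
\]
stays in $X^\circ$ and joins a point to its negative. Together with its negation, it defines an odd map on $\Sph^1$. So the $5$-cycle with an isolated node has heterophily number $3$, as claimed in Section~\ref{sec:intro}.

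The Kneser graph $KG(N,r)$ has the $r$-subsets of $\{1,\dots,N\}$ as nodes, with disjoint sets adjacent. For $2r\le N<3r$, it is triangle-free and has chromatic number $N-2r+2$. Following \citet{barany}, we use Gale's lemma: there are points $v_1,\dots,v_N\in\Sph^{N-2r}$ such that every open hemisphere contains at least $r$ of them. The map whose coordinate at an $r$-set $S$ is
\[
f(x)_S=\Bigl(\min_{i\in S}\,x\cdot v_i\Bigr)_+-\Bigl(\min_{i\in S}\,(-x\cdot v_i)\Bigr)_+
\]
is odd and continuous, and it takes values in $X^\circ(KG(N,r))$. Theorem~\ref{thm:box} gives $h(KG(N,r)^+)=N-2r+2$ in this range.

\end{document}
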